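\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\eps{{\varepsilon}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Optimal Differential Privacy for Unbiased Count Queries with Bounded Noise: Large and Small Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private answers to a count query that are non-negative, unbiased, within distance $D$ of the true count, and correct with probability $\eta$. Sadeghi, Asoodeh and Calmon optimized a relaxation of $(\eps,\delta)$-differential privacy in this model, over symmetric data-independent noise and for counts of at least $D$. For such counts, we find the exact optimal $\delta$ without the relaxation and over all mechanisms. We then remove the assumption on the counts. As $D$ grows, the optimal $\delta$ is of order $e^{-\eps D}$, is of order $1/D$, or has a positive limit. We determine the thresholds between these regimes, the leading constants in the last two, and the leading constant on an explicit part of the first.
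\end{abstract}

\section{Introduction}
Statistical agencies perturb census counts before publishing them. Users of the tables expect a published count to be a non-negative integer that is close to the truth and correct on average. These expectations are hardest to meet for small communities. There is little room to perturb a small count downwards, and zero bias then limits the upward perturbation as well.

Sadeghi, Asoodeh and Calmon \cite{SAC} studied this problem under differential privacy (DP) \cite{DMNS}. They bound the noise by $D$, fix the probability $\eta$ of a correct answer, and minimize $\delta$ for a given $\eps$. Their main result \cite[Theorem 3]{SAC} gives the minimum under three restrictions. First, the DP inequality is imposed only on single outputs, and a DP guarantee is recovered at the cost of a factor $2D+1$. Second, the noise is symmetric and data-independent. Third, the true count is at least $D$.

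Much is known when some of the requirements are dropped. Geometric noise is universally optimal under pure DP \cite{GRS}. Optimal or nearly optimal additive noise for approximate DP and $f$-DP is studied in \cite{GV,GDGK,AR}. Recently, Rassouli and Varasteh \cite{RV} found the exact minimum error probability over all $(\eps,\delta)$-DP count mechanisms with outputs in the feasible range. They constrain neither the bias nor the size of the noise. Bounded perturbations used by agencies are analyzed in \cite{Rinott,SC}, and \cite{SC} again assumes counts of at least $D$. Conflicts between non-negativity and zero bias are exhibited in \cite{MM} and \cite[Appendix F]{CGSS}. To our knowledge, the optimal $\delta$ for small counts has not been determined, even in order of magnitude.

In this paper, we remove all three restrictions. Theorem~\ref{thm:large} gives the optimal $\delta$ in closed form for counts of at least $D$, for every $\eps$, $\eta$ and $D$. Our main result, Theorem~\ref{thm:main}, treats counts of at least $m$ for any fixed $m\ge1$, and Theorem~\ref{thm:sharp} refines it. The constructions use two known ideas. One is to make the DP inequality tight along successive tail events \cite{DVGM,AR}. The other is to cancel a bias with a rare large output \cite{Kamath,NT}. In those works, the probability of the rare output is charged to $\delta$. Here we spread it over a low plateau, so that only its growth beyond a factor $e^\eps$ is charged.

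For $m=1$, which is the general problem posed in \cite{SAC}, the results can be summarized as follows. Put $q=e^{-\eps}$ and suppose $\eps>\ln2$. As $D\to\infty$, the optimal $\delta$ is
\[
\begin{cases}
\Theta(e^{-\eps D}), & \eta<\frac{1-q-q^2}{1+q},\\
(\kappa+o(1))/D, & \frac{1-q-q^2}{1+q}<\eta<(1-q)^2,\\
\delta_\infty+O(1/D), & \eta>(1-q)^2,
\end{cases}
\]
with explicit $\kappa,\delta_\infty>0$. For $\eps<\ln2$, the second regime covers all $\eta<(1-q)^2$. The assumption on the counts can therefore be decisive. At $\eps=2.2$, $\eta=0.8$ and $D=8$, the optimum for counts of at least $D$ is $1.8\times10^{-8}$. If all positive counts must be answered, then $\delta>0.027$ for every $D$.

Notation: We write $[a:b]=\{a,\dots,b\}$ and $x_+=\max\{x,0\}$. Throughout, $\eps>0$, $\eta\in(0,1)$, $D\ge1$, and
\[
E\doteq e^\eps,\qquad q\doteq 1/E,\qquad H\doteq\frac{1-\eta}2,\qquad G_k\doteq\sum_{j=0}^{k-1}E^j .
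\]
For odd $D$, we set $G_{D/2}\doteq(G_{(D-1)/2}+G_{(D+1)/2})/2$. Constants in asymptotic notation may depend on $\eps,\eta,m$, but not on $D$ or on the true count.

\section{Problem Formulation}
Let $m\ge1$ be the smallest count to be answered. A mechanism is a family $P=(P_n)_{n\ge m}$, where $P_n$ is the distribution of the integer output $Y$ when the true count is $n$. We call $P_n$ a row, and $n\mapsto P_n(y)$ a column. The mechanism is \emph{admissible} if every row has the three properties of \cite{SAC}:
\begin{enumerate}
\item[\textbf{P1.}] $P_n$ is supported on $[(n-D)_+:n+D]$.
\item[\textbf{P2.}] $P_n(n)=\eta$.
\item[\textbf{P3.}] The bias $\sum_y(y-n)P_n(y)$ is zero.
\end{enumerate}

\subsection{The $(\eps,\delta)$-DP Conditions}
A mechanism is $(\eps,\delta)$-DP if $P_n(S)\le EP_{n'}(S)+\delta$ for all events $S$ and all $|n-n'|=1$. The smallest such $\delta$ is
\[
\Delta(P)\doteq\sup_{|n-n'|=1}\sum_y\bigl(P_n(y)-EP_{n'}(y)\bigr)_+ .
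\]
We also apply $\Delta$ to \emph{kernels}, that is, families of finite non-negative measures. It is convex and does not increase under post-processing. It changes by at most $(1+E)\xi$ when each row changes by at most $\xi$ in $\ell_1$.

\begin{definition}
The optimal privacy parameter is $\delta_m^*\doteq\inf\{\Delta(P):P\text{ admissible}\}$.
\end{definition}

\begin{remark}
We place no upper limit on the count, just as the solution in \cite{SAC} does not depend on the dataset size $N$. Each row ranges over a compact set and each constraint involves at most two rows. A diagonal argument therefore shows that $\delta^*_m$ is the limit, as $N\to\infty$, of the optimum for counts in $[m:N]$.
\end{remark}

For a given $\delta$, put $\psi(t)\doteq q(t-\delta)_+$, and let $\psi^j$ be its $j$th iterate. If $P$ satisfies P1 and $\Delta(P)\le\delta$, then
\begin{align}
P_{n'}(S)&\ge\psi(P_n(S)), && |n-n'|=1,\label{eq:step}\\
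P_n(Y\le n-j)&\le\delta G_Dq^{j-1}, && j\ge1.\label{eq:chain}
\end{align}
To see \eqref{eq:chain} for $j\le D$, note that the event has probability zero in row $n+D+1-j$. Iterating the DP inequality bounds its probability in row $n$ by $\delta G_{D+1-j}$, and $G_{k-1}\le qG_k$.

\section{Exact Solution for $n\ge D$}

\subsection{Lower Bounds on $\delta^*_m$}
A \emph{profile} is a finitely supported non-negative sequence $x=(x_i)_{i\ge0}$ with $x_0=\eta$. Its mass is $|x|\doteq\sum_{i\ge1}x_i$. Its cost is $c(x)\doteq U+W$, where
\[
U\doteq\sum_{i\ge0}(x_{i+1}-Ex_i)_+,\qquad W\doteq\sum_{i\ge0}(x_i-Ex_{i+1})_+ .
\]
Let $\mathcal K\doteq[0:\lfloor D/2\rfloor]\cup\{D/2\}$.

\begin{lemma}\label{lem:profile}
If a profile has $x_i=0$ for $i>D$, then
\[
c(x)\ge\eta-(E-1)|x|\qquad\text{and}\qquad c(x)\ge\frac{|x|-E\eta G_k}{G_{D-k}},\quad k\in\mathcal K .
\]
\end{lemma}
\begin{proof}
The first bound is $W\ge\sum_i(x_i-Ex_{i+1})$. Iterating from the two ends gives $x_i\le E^{i-1}(E\eta+U)$ and $x_i\le E^{D-i}W$ for $i\in[1:D]$. Hence
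\[
|x|\le(E\eta+U)G_k+WG_{D-k},\qquad k\in[0:D].
\]
For odd $D$, averaging over $k=(D\pm1)/2$ extends this to $k=D/2$. Finally, $G_k\le G_{D-k}$ for $k\in\mathcal K$.
\end{proof}

Evaluating these bounds at mass $H$, define
\[
\delta_{\rm I}\doteq\eta-(E-1)H,\qquad \delta_k\doteq\frac{H-E\eta G_k}{G_{D-k}},\qquad \tilde\delta\doteq\max\Bigl\{\delta_{\rm I},\max_{k\in\mathcal K}\delta_k\Bigr\}.
\]
The bound $\delta_{\rm I}$ is known: it is equivalent to the limiting error probability $2(1-\delta)/(1+E)$ in \cite[Corollary 1.1]{RV}. The bound $\delta_0=H/G_D$ is the usual consequence of group privacy. The remaining terms matter when $\eta$ is small.

\begin{lemma}\label{lem:avg}
For every $m\ge 1$, a mechanism satisfying P1 and P2 has $\Delta(P)\ge\tilde\delta$.
\end{lemma}
\begin{proof}
Each of the $M$ outputs $y\in[m+D+1:m+D+M]$ gives two profiles, $x_i=P_{y\pm i}(y)$ for $i\in[0:D+1]$, extended by zeros. Their costs involve $M+2D+1$ pairs of adjacent rows, and each pair contributes at most $2\Delta(P)$ in total. The average cost is thus at most $(M+2D+1)\Delta(P)/M$.

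These columns contain at least $M-2D$ rows entirely and meet at most $M+2D$ rows. The average mass of the profiles is thus within $D/M$ of $H$. Average the affine bounds of Lemma~\ref{lem:profile} and let $M\to\infty$.
\end{proof}

\subsection{Achievability of the Lower Bounds}
The next lemma is a capped form of the tail recursion in \cite{DVGM,AR}.

\begin{lemma}\label{lem:tail}
Let $\delta>0$ and $T_0-\psi(T_0)\ge\eta$. Put $T_{i+1}=\max\{\psi(T_i),T_i-\eta\}$ and $x_i=T_i-T_{i+1}$. Then $T_i$ is eventually zero, and $x$ is a non-increasing profile with $c(x)\le\delta$. The ratio $x_i/T_i$ is non-decreasing while $T_i>0$. If $T_0-\psi(T_0)=\eta$, then $T_i=\psi^i(T_0)$.
\end{lemma}
\begin{proof}
We have $x_i=\min\{\eta,g(T_i)\}$, where $g(t)=t-\psi(t)=(1-q)t+q\min\{t,\delta\}$. The function $g$ is increasing and concave, with $g(0)=0$ and $g(t)\ge\min\{t,\delta\}$. This gives $U=0$ and every claim other than $W\le\delta$.

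If $x_{i+1}=\eta$, then $x_i-Ex_{i+1}\le0$. Otherwise $T_{i+2}=\psi(T_{i+1})$. Since $t-E\psi(t)=\min\{t,\delta\}$, we then have
\[
x_i-Ex_{i+1}=(T_i-ET_{i+1})-(T_{i+1}-ET_{i+2})\le\min\{T_i,\delta\}-\min\{T_{i+1},\delta\}.
\]
The right-hand sides are non-negative and sum to at most $\delta$.
\end{proof}

\begin{definition}[Optimal noise]\label{def:noise}
If $\delta_{\rm I}\ge\delta_0$, let $x^*$ be the profile of Lemma~\ref{lem:tail} with $\delta=\delta_{\rm I}$ and $T_0=\eta+H$. Otherwise let $x_0^*=\eta$, $x_i^*=0$ for $i>D$, and
\[
x_i^*=\min\bigl\{E^{i-1}\max\{E\eta,b\},\,E^{D-i}b\bigr\},\qquad i\in[1:D],
\]
where $b>0$ is chosen, by continuity, so that $|x^*|=H$.
\end{definition}

\begin{theorem}\label{thm:large}
If $m\ge D$, then
\[
\delta_m^*=\max\Bigl\{\eta-(E-1)H,\ \max_{k\in\mathcal K}\frac{H-E\eta G_k}{G_{D-k}}\Bigr\}.
\]
The optimum is attained by $Y=n+Z$ with $\Pr(Z=i)=x^*_{|i|}$.
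\end{theorem}
\begin{proof}
This mechanism has $\Delta=c(x^*)$. By Lemma~\ref{lem:avg}, it suffices to show that it is admissible and that $c(x^*)\le\tilde\delta$.

Suppose $\delta_{\rm I}\ge\delta_0$. Then $\psi(T_0)=H$, so Lemma~\ref{lem:tail} gives $|x^*|=H$ and $c(x^*)\le\delta_{\rm I}$. Moreover, $H\le\delta_{\rm I}G_D$ implies $T_{D+1}=\psi^D(H)=0$, so P1 holds.

Suppose $\delta_{\rm I}<\delta_0$, that is, $\eta<HE^D/G_D$. Admissibility is immediate. Since $H\le bG_D$, we get $\eta<bE^D$ and hence $x_1^*\ge q\eta$. Consecutive ratios among $x_1^*,\dots,x_D^*$ lie in $[q,E]$, and $x_D^*=b$. Therefore $c(x^*)=b+(x_1^*-E\eta)_+$.

If $b>E\eta$, then $x_1^*=b$ and $H=2bG_{D/2}$, so $c(x^*)=2b-E\eta=\delta_{D/2}$. If $b\le E\eta$, let $k$ be the number of $i\in[1:D]$ with $\eta E^i<bE^{D-i}$. Each such $i$ has $2i-D<1$, so $k\le D/2$. Then $H=E\eta G_k+bG_{D-k}$, and $c(x^*)=b=\delta_k$.
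\end{proof}

\begin{remark}
Suppose $\tilde\delta=\delta_0$. The noise of \cite{SAC} then satisfies $x_i-Ex_{i+1}=H/\sum_{j=1}^DG_j$ for each $i\in[1:D]$. Its exact DP parameter therefore exceeds the optimum by a factor of at least $DG_D/\sum_{j=1}^DG_j\ge D(1-q)$. A tighter analysis of that noise would not close the gap.
\end{remark}

\section{Solutions for Small Counts}
We now fix $m$ and let $D$ grow. Define
\[
\mu\doteq\min\Bigl\{m,\frac1{1-q}\Bigr\},\qquad z\doteq1-\frac\eta{1-q},\qquad \kappa\doteq1-\mu\min\{E-1,(E-q)z\},
\]
and the two thresholds
\[
\eta_1\doteq\begin{cases}1-q-\dfrac{q}{\mu(1+q)},&\mu(E-1)>1,\\ 0,&\text{otherwise},\end{cases}
\qquad\quad
\eta_2\doteq\frac{\mu(1-q)^2}{\mu(1-q)+q}.
\]
Both thresholds are at most $\frac{1-q}{1+q}$, and both equal this value if $\mu=1/(1-q)$. By rearranging,
\begin{equation}\label{eq:equiv}
\eta<\eta_1\iff\kappa<0,\qquad\qquad \eta<\eta_2\iff\mu z>\frac{\eta q}{(1-q)^2}.
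\end{equation}
If $\eta<\eta_1$, then $\mu z>q/(1-q^2)>\eta q/(1-q)^2$. Hence $\eta_1\le\eta_2$. Next, define
\[
\omega_k\doteq\frac{1}{m+k}\Bigl[\eta\Bigl(mE+\frac{1-q^k}{1-q}\Bigr)-m(E-1)\Bigr],\qquad
\delta_\infty\doteq\max\Bigl\{0,\ \delta_{\rm I},\ \sup_{k\ge0}\omega_k\Bigr\}.
\]
Since $\omega_k<\eta$ and $\omega_k\to0$, we have $\delta_\infty<\eta$. Also, $\delta_{\rm I}>0$ exactly when $\eta>\frac{1-q}{1+q}$, and some $\omega_k$ is positive exactly when $\eta>\frac{m(1-q)^2}{m(1-q)+q}$. The smaller of these two values is $\eta_2$. Thus $\delta_\infty>0$ if and only if $\eta>\eta_2$.

The leading constant in the exponential regime involves
\[
\rho\doteq\sqrt{\frac{1-q}{1+q}},\qquad r\doteq\frac{1-\rho}{1+\rho},\qquad \Gamma\doteq\Bigl(1-\frac{q^m}{1+\rho}\Bigr)^{-1},\qquad\gamma\doteq\Gamma-1 .
\]
Direct substitution gives $0<r<q$ and
\begin{equation}\label{eq:r}
r+\frac1r=2E,\qquad 1-qr=\frac qr-1=\frac{1-q}{\rho},\qquad\frac{q-r}{1-r}=\frac q{1+\rho}.
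\end{equation}

\subsection{Lower Bounds on $\delta^*_m$}
In this subsection, $P$ is admissible and $\delta=\Delta(P)$. All the bounds hold for every $D$. Put
\begin{equation}\label{eq:u}
u_j\doteq\frac{\eta q^j-q\delta}{1-q},\qquad\text{so that}\qquad u_{j+1}=q(u_j-\delta).
\end{equation}
Summing the geometric series shows that
\begin{equation}\label{eq:omega}
mu_0+\sum_{j=1}^ku_j\le m\iff\delta\ge\omega_k .
\end{equation}
The first bound arises because accuracy at larger counts forces a right tail on row $m$.

\begin{lemma}\label{lem:floor}
We have $P_m(Y\ge m+j)\ge u_j$ for all $j\ge0$, and $\delta\ge\delta_\infty$.
\end{lemma}
\begin{proof}
Let $v=\inf_nP_n(Y\ge n)$. By P2 and \eqref{eq:step},
\[
P_n(Y\ge n)=\eta+P_n(Y\ge n+1)\ge\eta+q(v-\delta).
\]
Taking the infimum gives $v\ge u_0$. The first claim follows by applying \eqref{eq:step} $j$ times, starting from row $m+j$. By P3, $m=\sum_{t\ge1}P_m(Y\ge t)\ge mu_0+\sum_{j=1}^ku_j$. Now use \eqref{eq:omega} and Lemma~\ref{lem:avg}.
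\end{proof}

Under pure DP, comparing two consecutive means gives the elementary condition $m+1\le Em$. The next lemma refines this comparison using P1 and P2.

\begin{lemma}\label{lem:poly}
We have
\[
\delta\ge\frac{1-m\min\{E-1,(E-q)z\}}{D+3m+1}.
\]
If $m=1$, then also $\delta\ge1/\bigl((E-q)G_D+D+2\bigr)$.
\end{lemma}
\begin{proof}
For $t\in[1:m+D+1]$, let $d_t=EP_m(Y\ge t)-P_{m+1}(Y\ge t)$. Then $d_t\ge-\delta$. By P1 and P3, $\sum_td_t=m(E-1)-1$. Applying \eqref{eq:step} to the complementary event gives
\begin{equation}\label{eq:d}
d_t\ge E-1-(E-q)P_m(Y<t)-q\delta .
\end{equation}
For $t\le m$, Lemma~\ref{lem:floor} gives $P_m(Y<t)\le z+q\delta/(1-q)$, so $d_t\ge E-1-(E-q)z-(1+2q)\delta$. Together with $d_t\ge-\delta$, this yields
\[
d_t\ge E-1-\min\{E-1,(E-q)z\}-3\delta,\qquad t\le m .
\]
Summing over all $t$ proves the first claim. For the second, bound $d_1$ by inserting $P_1(0)\le\delta G_D$ from \eqref{eq:chain} into \eqref{eq:d}, and sum again.
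\end{proof}

The third bound uses the zero bias of all rows at once.

\begin{lemma}\label{lem:exp}
We have $\delta\ge\Gamma H/(G_D+q\Gamma D)$.
\end{lemma}
\begin{proof}
For $n\ge m$, P3 allows us to define
\[
A_n\doteq\sum_{t=1}^nP_n(Y<t)=\sum_{t\ge n}P_n(Y>t).
\]
Each sum has at most $D$ non-zero terms. Put also $A_{m-1}\doteq E\sum_{t=1}^{m-1}P_m(Y<t)$. Applying \eqref{eq:step} term by term gives, for $n\ge m$,
\[
A_n\ge P_n(Y<n)+q(A_{n-1}-D\delta),\qquad A_n\ge P_n(Y>n)+q(A_{n+1}-D\delta).
\]
For $n=m$, the first inequality holds by the definition of $A_{m-1}$. Adding the two,
\[
2A_n-qA_{n-1}-qA_{n+1}\ge2(H-qD\delta).
\]
Multiply by $r^{n-m+1}$ and sum over $n\ge m$. The sequence $A_n$ is bounded, and by \eqref{eq:r} the left side collapses to $q(A_m-rA_{m-1})$. Since $(1-r)^2=2r(E-1)$, we obtain
\[
A_m-rA_{m-1}\ge\frac{1-r}{1-q}(H-qD\delta).
\]
On the other hand, \eqref{eq:chain} and \eqref{eq:r} give
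\[
A_m-rA_{m-1}=P_m(Y<m)+(q-r)A_{m-1}\le\delta G_D\Bigl(1+(q-r)\frac{1-q^{m-1}}{1-q}\Bigr)=\frac{1-r}{1-q}\cdot\frac{\delta G_D}{\Gamma}.
\]
Comparing the last two displays proves the lemma.
\end{proof}

\subsection{Achievability of the Lower Bounds}
We first build a non-negative output whose mean is too small, and then move a little mass far to the right. For $\nu\in[1,m]$, let $\Phi_\nu$ be the following post-processing. It leaves integers $x\ge m$ unchanged, and replaces every $x<m$ by a draw from a fixed distribution on $[0:m-1]$ with mean $m-\nu$. This does not alter the probability of a correct answer.

For an integrable integer noise $Z$, write $T_j=\Pr(Z\le-j)$ and $p_j=\Pr(Z=-j)$. The \emph{deficit} $w_n\doteq n-\mathbb E[\Phi_\nu(n+Z)]$ satisfies
\begin{equation}\label{eq:w}
w_m=\nu T_1-\mathbb E[Z_+],\qquad w_{n+1}-w_n=T_j-\nu p_j\quad\text{with } j=n-m+1 .
\end{equation}
The second identity holds because $\mathbb E[\Phi_\nu(x+1)]-\mathbb E[\Phi_\nu(x)]$ is $1$ for $x\ge m$, is $\nu$ for $x=m-1$, and is $0$ otherwise.

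\begin{lemma}\label{lem:ach-floor}
For each fixed $\delta\in(0,\eta)$ with $\delta\ge\delta_\infty$, we have $\delta_m^*\le\delta+O(1/D)$, where the constant may depend on $\delta$.
\end{lemma}
\begin{proof}
Define $u_j$ by \eqref{eq:u}. Then $\psi^j(u_0)=(u_j)_+$ and $u_0-\psi(u_0)=\eta$. The inequality $\delta\ge\delta_{\rm I}$ says that $u_1\le H$, so $1-u_1\ge u_0$.

Apply Lemma~\ref{lem:tail} with the starting values $u_0$ and $1-u_1$. Use the two profiles as the right and left halves of a noise $Z$, sharing the mass $\eta$ at zero. The total mass is $u_0+1-u_1-\eta=1$. Both profiles are non-increasing and cost at most $\delta$, so $n+Z$ is $(\eps,\delta)$-DP. Also $\Pr(Z\le-j)\ge\psi^j(u_0)=\Pr(Z\ge j)$, so $\mathbb E[Z]\le0$.

Take $\nu=m$. By \eqref{eq:omega}, $w_m=m(1-u_0)-\sum_{j\ge1}(u_j)_+\ge0$. Since $p_j/T_j$ is non-decreasing, the increments in \eqref{eq:w} are first non-negative and then non-positive. Since $Z$ is bounded, $w_n=-\mathbb E[Z]\ge0$ for all large $n$. Hence the deficits are non-negative and bounded.

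For large $D$, the mechanism $\Phi_m(n+Z)$ satisfies P1 and P2. In row $n$, move a fraction $w_n/(w_n+2HD)$ of the mass at each $y\ne n$ to $n+D$. This establishes P3 and changes $\Delta$ by $O(1/D)$.
\end{proof}

The next construction corrects the deficit at a lower cost, and at no cost when $\kappa<0$.

\begin{lemma}\label{lem:tent}
Let $\eta<\eta_2$. For a large integer $s$, put $L=\lceil s^{2/3}\rceil$ and $J=s+3L$. There is a mechanism $R$ with non-negative outputs that satisfies P2, P3 and the following.
\begin{enumerate}
\item[(i)] $R_n(y)=O(q^{|y-n|-J})$, uniformly in $n,y,s$.
\item[(ii)] $\Delta(R)\le(\kappa+o(1))_+/s$ as $s\to\infty$.
\item[(iii)] If the entries $R_n(n+4L)$ and $R_n(n+4L+1)$, $n\ge m$, are each changed by at most $s^{-3}$, they stay non-negative and the bound in (ii) still holds.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The base noise.} The function $F(\tau)=\sum_{j\ge1}\min\{E\eta,\tau q^j\}$ is continuous, strictly increasing and unbounded. Since $\eta<\frac{1-q}{1+q}$, we have $F(\eta)<z$. Let $\tau_0>\eta$ solve $F(\tau_0)=z$, and put
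\[
B=\mu+\tau_0\sum_{j\ge1}jq^j,\qquad\lambda=\frac{B}{(1-q)s},\qquad\beta=\frac{2\lambda}{(E-1)L^2}.
\]
Define
\[
\pi(j)=\max\{\eta q^j,\beta q^{(j-J)_+}\}\quad(j\ge0),\qquad \pi(-j)=\min\{E\eta,\tau q^j\}\quad(j\ge1),
\]
with $\tau$ chosen so that $\pi$ has mass $1-\lambda$. As $\lambda+\beta J\to0$, such a $\tau\in(\eta,\tau_0)$ exists for large $s$, and $\tau\to\tau_0$. For large $s$, we also have $\pi(0)=\eta$ and $\pi=\beta$ on $[L:J]$. All consecutive ratios of $\pi$ lie in $[q,E]$.

The tent $f(i)=(L-|i|)_+/L^2$ has mass one, and $|f(i+1)-f(i)|\le L^{-2}$. Let $Z$ have distribution $\pi+\lambda f(\cdot-2L)$, and take $\nu=\mu$.

\emph{The deficits.} As $s\to\infty$, we have $T_1\to z$. We also have $\mathbb E[Z_+]\to\eta q/(1-q)^2$, since $\beta J^2+\lambda L=O(s^{-1/3})$. By \eqref{eq:equiv} and \eqref{eq:w}, $w_m>0$ for large $s$. Since $p_{j+1}\ge qp_j$, the increments $I_j=T_j-\mu p_j$ satisfy
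\[
I_j-I_{j+1}=p_j-\mu(p_j-p_{j+1})\ge p_j\bigl(1-\mu(1-q)\bigr)\ge0 .
\]
They tend to zero, so they are non-negative. Thus $w_n$ is non-decreasing, and $0<w_n\le\mu+\sum_{j\ge1}T_j\le B$.

Next, $p_1\to\min\{E\eta,(1-q)z\}$. Indeed, if $\tau_0q\le E\eta$, then $z=\tau_0q/(1-q)$, and otherwise $z\ge E\eta/(1-q)$. Using $E\eta+(E-1)z=E-1$, we obtain
\begin{equation}\label{eq:growth}
\sup_n(w_{n+1}-Ew_n)\le I_1-(E-1)w_m\ \longrightarrow\ 1-\mu\bigl[\min\{E\eta,(1-q)z\}+(E-1)z\bigr]=\kappa .
\end{equation}

\emph{The mechanism.} Put $\theta_n=w_n/s$, so that $\lambda-\theta_n\in[q\lambda,\lambda]$. Let $Z_n$ have distribution
\[
\pi_n=\pi+(\lambda-\theta_n)f(\cdot-2L)+\theta_nf(\cdot-2L-s),
\]
and let $R_n$ be the distribution of $\Phi_\mu(n+Z_n)$. Moving mass $\theta_n$ by $s$ raises the mean by $w_n$, so P3 holds. Property P2 follows from $\pi_n(0)=\eta$, and (i) follows from the geometric tails of $\pi$.

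\emph{Privacy.} It suffices to consider $n+Z_n$. In adjacent rows $n,n'$, a given output corresponds to noise values $j,j'$ with $|j-j'|=1$. If these are not both in $[L:J]$, then both tents vanish at both values, and $\pi_n(j)\le E\pi_{n'}(j')$. Otherwise, since $\lambda-\theta_n\le E(\lambda-\theta_{n'})$,
\begin{align*}
\pi_n(j)-E\pi_{n'}(j')&\le-(E-1)\beta+\lambda L^{-2}+(\theta_n-E\theta_{n'})_+f(j'-2L-s)\\
&=-\lambda L^{-2}+(\theta_n-E\theta_{n'})_+f(j'-2L-s).
\end{align*}
Summing the positive parts, and using \eqref{eq:growth} and the monotonicity of $\theta_n$, proves (ii). The changes in (iii) affect only this last case. They are absorbed because, for large $s$, we have $(1+E)s^{-3}\le\lambda L^{-2}$ and $s^{-3}\le\beta$.
\end{proof}

Property (iii) lets us correct small errors exactly. Say that a kernel has \emph{error} at most $\xi$ if each row has mass within $\xi$ of one and bias within $\xi$ of zero. Solving two linear equations, we can remove both errors by changing the entries at $n+4L$ and $n+4L+1$ by at most $(4L+2)\xi$. We call this a \emph{repair}. We can now state the main result.

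\begin{theorem}\label{thm:main}
Fix $\eps>0$, $m\ge1$ and $\eta\in(0,1)$. As $D\to\infty$, we have $\delta_m^*\to\delta_\infty$. More precisely:
\begin{enumerate}
\item[(a)] If $\eta<\eta_1$, then $\delta_m^*=\Theta(e^{-\eps D})$.
\item[(b)] If $\eta_1\le\eta<\eta_2$, then $\delta_m^*=(\kappa+o(1))/D$. Here $\kappa>0$ unless $\eta=\eta_1$ or $m(E-1)=1$.
\item[(c)] If $\eta>\eta_2$, then $0<\delta_\infty\le\delta_m^*\le\delta_\infty+O(1/D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The limit and (c) follow from Lemmas~\ref{lem:floor} and~\ref{lem:ach-floor}. The lower bound in (a) is Lemma~\ref{lem:exp}. In (b), we have $\eta_1<\eta_2$, which forces $\mu=m$. The lower bound is then Lemma~\ref{lem:poly}, and the sign of $\kappa$ is read from its definition.

For the upper bounds, let $R^D$ be the mechanism of Lemma~\ref{lem:tent} with all entries at $|y-n|>D$ deleted, where $D\ge J$. By (i), the deleted mass is $O(q^{D-J})$, and $R^D$ has error $O(Dq^{D-J})$. If $s^3LDq^{D-J}\to0$, the repair is eventually allowed by (iii). It gives an admissible mechanism with
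\[
\Delta\le(\kappa+o(1))_+/s+O(q^{D-J}),
\]
where $o(1)$ refers to $s\to\infty$. For (b), take $s=D-\lceil D^{3/4}\rceil$, so that $D-J\sim D^{3/4}$. For (a), we have $\kappa<0$, and we fix $s$ so large that the first term is zero.
\end{proof}

\subsection{The Leading Constant in the Exponential Regime}
In this subsection, $\eta<\eta_1$, and $s$ is fixed so large that the bound in Lemma~\ref{lem:tent}(ii) is zero. Mixing in a small amount of $R$ allows other kernels to be repaired at negligible cost.

\begin{lemma}\label{lem:trunc}
Fix $K>0$. Suppose that for each large $D$ there is a kernel $Q$ on the non-negative integers with $\Delta(Q)=0$, $Q_n(n)=\eta$, error at most $\xi_D\to0$, and $Q_n(y)=O(q^{|y-n|})$. Suppose also that
\begin{itemize}
\item $Q_n(0)=K_0q^{n-1}$ for some $K_0\le K$, and
\item $Q_n(y)\le K(1-q)q^{D-1}$ whenever $y\ge1$ and $|y-n|=D$.
\end{itemize}
Then $G_D\delta_m^*\le K+O(\xi_D+Dq^D)$.
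\end{lemma}
\begin{proof}
Form $Q'$ by deleting the entries with $|y-n|>D$ and, for $n\le D$, replacing $Q_n(0)$ by $K_0G_{D+1-n}/G_D$. The replacement lowers that entry by $K_0(1-q^{n-1})/(E^D-1)$. Hence $Q'$ has error $O(\xi_D+Dq^D)$.

The difference $Q'_{n+1}(y)-EQ'_n(y)$ can be positive only at $y=n+1+D$. The difference $Q'_n(y)-EQ'_{n+1}(y)$ can be positive only at $y=(n-D)_+$. At $y=0$, its value is $K_0/G_D$. In the other cases, the value is at most $K(1-q)q^{D-1}\le K/G_D$. Thus $\Delta(Q')\le K/G_D$.

The kernel $(1-\zeta)Q'+\zeta R^D$ has error $O(\xi_D+Dq^D)$, uniformly in $\zeta\in[0,1]$. Take $\zeta$ to be a sufficiently large constant times $\xi_D+Dq^D$. The repair can then be made within $R^D$, by changes of size at most $s^{-3}$. By convexity, the resulting admissible mechanism has $\Delta\le K/G_D+O(\zeta q^D)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\eta<\eta_1$ and $C\doteq\eta/H$.
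\begin{enumerate}
\item[(a)] If $q(1-q)\le C\le(E-1)(1-\gamma/\rho)$, then
\[
\delta_m^*=\bigl(1+O(De^{-\eps D})\bigr)\,\frac{H}{G_D}\Bigl(1-\frac{e^{-\eps m}}{1+\sqrt{\tanh(\eps/2)}}\Bigr)^{-1}.
\]
\item[(b)] If $m=1$, $E\ge2.1$ and $\eta\ge1/9$, then $G_D\delta_1^*\to\max\{\Gamma H,\,1/(E-q)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $\rho^2=\tanh(\eps/2)$, so the last factor in (a) is $\Gamma$. The lower bounds are Lemmas~\ref{lem:poly} and~\ref{lem:exp}.

(a) Put $a_0=0$, $a_t=H(1+\gamma r^{(t-m)_+})$ for $t\ge1$, and $b_t=2H-a_t$ for $t\ge m$. Define
\[
Q_n(y)=\begin{cases}q^{n-y-1}(a_{y+1}-qa_y),&0\le y<n,\\ \eta,&y=n,\\ q^{y-n-1}(b_{y-1}-qb_y),&y>n.\end{cases}
\]
For $t\ge m$, \eqref{eq:r} gives
\[
a_{t+1}-qa_t=H(1-q)\Bigl(1-\frac\gamma\rho r^{t-m+1}\Bigr),\qquad b_t-qb_{t+1}=H(1-q)\Bigl(1-\frac\gamma\rho r^{t-m}\Bigr).
\]
By the assumption on $C$, both quantities lie in $[q\eta,E\eta]$. The columns $y<m$ are positive and geometric with ratio $q$. Hence $Q$ is positive and $\Delta(Q)=0$.

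By telescoping, $Q_n(Y<t)=q^{n-t}a_t$ for $t\in[1:n]$, and $Q_n(Y>t)=q^{t-n}b_t$ for $t\ge n$. Each row therefore has mass $a_n+\eta+b_n=1$. Its bias is $V_n-\Lambda_n$, where
\[
\Lambda_n=\sum_{t=1}^nq^{n-t}a_t,\qquad V_n=\sum_{t\ge n}q^{t-n}b_t=\frac{H(1-\gamma\rho r^{n-m})}{1-q}.
\]
The definition of $\Gamma$ gives $\Gamma(1-q^m)=1-\gamma\rho$, so $\Lambda_m=V_m$. For $n>m$, \eqref{eq:r} gives $V_n-qV_{n-1}=a_n=\Lambda_n-q\Lambda_{n-1}$. Thus every row is unbiased. Lemma~\ref{lem:trunc} applies with $K=K_0=\Gamma H$ and $\xi_D=0$.

(b) The interval in (a) is non-empty if and only if $\gamma/\rho\le1-q^2$. For $m=1$, the ratio $\gamma/\rho=q/(\rho(1+\rho-q))$ increases with $q$. At $q=1/2.1$, it is below $0.72$, while $1-q^2>0.77$. So the interval is non-empty for $E\ge2.1$.

Let $\eta_*$ be the value of $\eta$ at its right endpoint. There $\Gamma H=1/(E-q)$, because $H=1/(C+2)$ and
\[
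\gamma\Bigl(E-q+\frac{E-1}\rho\Bigr)=\gamma(1+q)E(1+\rho-q)=1+q .
\]
Since $\eta\ge1/9$ gives $C\ge1/4\ge q(1-q)$, part (a) settles the case $\eta\le\eta_*$.

Now suppose $\eta_*<\eta<\eta_1$. Mixing mechanisms shows that $\delta_1^*$ is convex in $\eta$. Moreover, $z\to1/(E-q)$ as $\eta\uparrow\eta_1$. It therefore suffices to prove $\limsup_DG_D\delta_1^*\le z$ for all $\eta<\eta_1$ close enough to $\eta_1$.

At $\eta=\eta_1$, the inequality $(1-q)z<E\eta$ is equivalent to $q<1/2$, so it holds nearby. Together with $\eta<\frac{1-q}{1+q}$, this gives
\[
q\eta\le(1-q)H\le(1-q)z\le E\eta .
\]
In Lemma~\ref{lem:tent}, we then have $\tau_0q=(1-q)z$, and the left tail of $\pi$ is geometric. Hence $R_n(0)=T_1q^{n-1}$ with $T_1\le z$, and $R_n(y)\le z(1-q)q^{n-y-1}$ for $1\le y<n$.

On $\mathbb Z$, define $\tilde R_n(n)=\eta$ and $\tilde R_n(y)=H(1-q)q^{|y-n|-1}$ for $y\ne n$. This mechanism is unbiased, and $\Delta(\tilde R)=0$. Combine the two mechanisms column by column:
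\[
Q_n(y)=\chi_yR_n(y)+(1-\chi_y)\tilde R_n(y),\qquad\chi_y=\min\{1,(2-2y/D)_+\}.
\]
Then $\Delta(Q)=0$ and $Q_n(n)=\eta$. Also $Q$ agrees with $R$ for $y\le0$, and with $\tilde R$ for $y\ge D$. Replacing $\chi_y$ by $\chi_n$ would make row $n$ an unbiased distribution. Since $|\chi_y-\chi_n|\le2|y-n|/D$ and both mechanisms have geometric tails, $Q$ has error $O(1/D)$. Lemma~\ref{lem:trunc} applies with $K=z$.
\end{proof}

\section{Numerical Results}
The table evaluates the formulas at three parameter pairs used in \cite{SAC}. The two middle columns take $D=8$ and counts $n\ge8$. They compare the guarantee of \cite{SAC}, namely $2D+1$ times its single-output optimum, with Theorem~\ref{thm:large}. The last three columns concern all positive counts.

\begin{center}
\begin{tabular}{cc|cc|ccl}
$\eps$&$\eta$&Guarantee of \cite{SAC}&Optimum&$\eta_1$&$\eta_2$&$\delta_1^*$ as $D\to\infty$\\\hline
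1.1&0.5&$8.6\times10^{-4}$&$7.6\times10^{-5}$&0.417&0.445&$\to0.055$\\
1.5&0.5&$7.1\times10^{-5}$&$5.3\times10^{-6}$&0.594&0.604&$\sim1.14\,H/G_D$\\
2.2&0.8&$2.8\times10^{-7}$&$1.8\times10^{-8}$&0.789&0.791&$\to0.028$
\end{tabular}
\end{center}

For large counts, the optimum is $H/G_D$ in all three rows, and it improves the earlier guarantee more than tenfold. In the second row, answering small counts as well costs asymptotically only $14\%$ in $\delta$. In the other two rows, no value of $D$ makes $\delta$ small.

For an example of the intermediate regime, take $\eps=0.5$, $\eta=0.1$ and a target of $\delta=10^{-6}$. By Theorem~\ref{thm:large}, $D=26$ suffices for counts $n\ge26$. By Lemma~\ref{lem:poly}, answering all positive counts requires $D>3.5\times10^5$.

\section{Conclusion}
We determined the exact optimal $(\eps,\delta)$-DP guarantee of unbiased, non-negative count mechanisms with noise bounded by $D$, for counts of at least $D$. For counts starting at any fixed $m$, we showed that the optimum has three regimes and located their boundaries.

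Some questions remain. In the critical cases $\kappa=0$ and $\eta=\eta_2$, our results do not give the exact rate of decay. In the exponential regime, outside the ranges of Theorem~\ref{thm:sharp}, we have determined $\delta_m^*$ only up to a constant factor. Finally, the small-count upper bounds are asymptotic in $D$, and an exact formula for every $D>m$ is still open.

\begin{thebibliography}{99}
\bibitem{SAC} P. Sadeghi, S. Asoodeh, and F. P. Calmon, ``Differentially private mechanisms for count queries,'' arXiv:2007.09374, 2020.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{GRS} A. Ghosh, T. Roughgarden, and M. Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' \emph{SIAM J. Comput.}, vol. 41, no. 6, pp. 1673--1693, 2012.
\bibitem{GV} Q. Geng and P. Viswanath, ``Optimal noise adding mechanisms for approximate differential privacy,'' arXiv:1305.1330, 2013.
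\bibitem{GDGK} Q. Geng, W. Ding, R. Guo, and S. Kumar, ``Tight analysis of privacy and utility tradeoff in approximate differential privacy,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{AR} J. Awan and A. Ramasethu, ``Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance,'' arXiv:2308.08343, 2023.
\bibitem{RV} B. Rassouli and M. Varasteh, ``Differentially private consistent release of counting queries,'' arXiv:2607.10952, 2026.
\bibitem{Rinott} Y. Rinott, C. M. O'Keefe, N. Shlomo, and C. Skinner, ``Confidentiality and differential privacy in the dissemination of frequency tables,'' \emph{Statist. Sci.}, vol. 33, no. 3, pp. 358--385, 2018.
\bibitem{SC} P. Sadeghi and C.-H. Chien, ``On the connection between the ABS perturbation methodology and differential privacy,'' \emph{J. Privacy and Confidentiality}, vol. 14, no. 2, 2024.
\bibitem{MM} A. McGlinchey and O. Mason, ``Observations on the bias of nonnegative mechanisms for differential privacy,'' arXiv:2101.02957, 2021.
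\bibitem{CGSS} E. Cohen, O. Geri, T. Sarl\'os, and U. Stemmer, ``Differentially private weighted sampling,'' arXiv:2010.13048, 2020.
\bibitem{DVGM} D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam, ``Differentially private partition selection,'' \emph{Proc. Privacy Enhancing Technologies}, no. 1, 2022.
\bibitem{Kamath} G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, and J. Ullman, ``A bias-accuracy-privacy trilemma for statistical estimation,'' arXiv:2301.13334, 2023.
\bibitem{NT} A. Nikolov and H. Tang, ``General Gaussian noise mechanisms and their optimality for unbiased mean estimation,'' arXiv:2301.13850, 2023.
\end{thebibliography}
\end{document}
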